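\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\conf}{\mathrm{conf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Contextual Bandits with Probing:\\
A Short Regret Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a mobile client that may probe a few access points (APs)
with unknown Bernoulli data rates before using one of them. Xu, Zhang,
Pathak and Zheng gave a contextual zooming algorithm for this problem
and a bound on its regret. We give a short, self-contained proof of the
bound, with slightly smaller constants, under the update rule that their
analysis presupposes: every candidate AP of a round is updated. Their
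pseudocode instead stops at the first success. We show that the stated
bound is false for that rule. The same short proof gives a corrected
bound, which loses one factor in one term and is tight on our
counterexample.
\end{abstract}

\section{Introduction}

Measuring a wireless link before using it improves scheduling, but there
is rarely time to measure every link. Xu, Zhang, Pathak and
Zheng~\cite{xu} formalized this problem as contextual bandits with
probing (CBwP). In each of $T$ rounds, a decision maker sees a context,
probes at most $K$ of $N$ arms, and plays one arm. For Bernoulli rewards
with means $\mu(a|x)$, their main theorem states that the regret of
their algorithm satisfies, for every $r_0\in(0,1)$,
\begin{equation}
\E R(T)\le (K+1)(14r_0HT+2)+224HN\,W(r_0)\log T.
\label{eq:source}
\end{equation}
Here
\[
H\triangleq\Big(1-\inf_{a,x}\mu(a|x)\Big)^K,\quad
W(r_0)\triangleq\sum_{r=2^{-j}\in[r_0,1]}\frac{N_r}{r},
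\]
and $N_r$ is the $r$-packing number of the context space.

The proof in~\cite{xu} pairs each chosen arm with an optimal arm and
bounds the gap of each pair through three chains of inequalities. It
derives a second gap bound for rounds that activate a ball, and it
expands a difference of products by induction on $K$. Concentration and
the invariants of the algorithm are quoted from~\cite{slivkins}.

In this paper, we dispense with the pairing, the second gap bound and
the induction. A union bound reduces the regret of a round to the
amounts by which the chosen arms are overestimated. A single nonnegative
Lipschitz function then controls these amounts, whether or not a ball is
activated. The only result we quote is the Azuma--Hoeffding inequality.

The statement itself needs care. In each round the algorithm has $K+1$
candidate arms. The proof in~\cite{xu} charges all of them to their
sample counters, which presupposes that all are updated. The pseudocode,
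however, updates them only up to the first success. Our proof treats
both rules at once (Theorem~\ref{thm}).
\begin{itemize}
\item With \emph{full updates}, we prove \eqref{eq:source} for all
instances, with $13$ and $221$ in place of $14$ and $224$.
\item With \emph{early stopping}, we prove the same bound without the
factor $H$ in the last term. This gives \eqref{eq:source} when $H=1$. We
do not prove \eqref{eq:source} for this rule in general, because it is
false, even with larger constants (Section~\ref{sec:eval}).
\end{itemize}
Full updates use one observation that the probing model may not supply.
We therefore also show that a small change to the algorithm achieves
\eqref{eq:source} exactly as stated, using only the permitted
observations (Corollary~\ref{cor}).

\section{Related Work}

Contextual zooming is due to Slivkins~\cite{slivkins}, and his analysis
is the one adapted in~\cite{xu}. From it we take clean runs, the
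comparison of a ball with its parent, the separation of centers, and the
charging of a parent's rounds to its children.
Lemmas~\ref{lem:clean}--\ref{lem:count} are a compact arrangement of
these ideas. The lower envelope in Lemma~\ref{lem:index} is the familiar
McShane--Whitney formula for Lipschitz extension.

With Bernoulli rewards and early stopping, CBwP is a contextual version
of the cascading bandit of Kveton et al.~\cite{kveton}, whose analysis
also uses a pairing and a product expansion. Comparing with optimistic
means instead is standard for combinatorial bandits~\cite{chen}. Wang
and Chen~\cite{wang} weight the error of each arm by its probability of
being observed, and Lemma~\ref{lem:round} is an inequality of that kind.
Exchanging these probabilities for actual observations under the
expectation is the triggering probability equivalence of Liu et
al.~\cite{liu}. Our counterexample counts observations of a suboptimal
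arm, as do the lower bound in~\cite{kveton} and the lower bound for
CascadeUCB1 in~\cite{vial}.

Later work on probing studies probing costs with a different
algorithm~\cite{xu2}, or measures regret against the best single
arm~\cite{bhaskara,guan}. We know of no earlier simplification or
correction of \eqref{eq:source}.

\section{System Model and Problem Formulation}

In this section, we recall the model of~\cite{xu} and prove the one
property of the offline problem that we need.

\subsection{Contextual Bandits with Probing}

Let $A$ be a set of $N$ arms (APs), and let $1\le K<N$. The contexts
(client locations) form a metric space $(X,\D)$ with $\D\le1$, and
\[
|\mu(a|x)-\mu(a|x')|\le\D(x,x')\quad(a\in A,\ x,x'\in X).
\]
The packing number $N_r$ is the largest size of a subset of $X$ whose
points are pairwise at distance at least $r$.

The contexts $x_1,\dots,x_T$ are exogenous, so we treat them as fixed.
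The rewards $\phi_t(a)$ are independent Bernoulli variables with means
$\mu_t(a)\triangleq\mu(a|x_t)$. In round $t$, the decision maker sees
$x_t$ and adaptively observes the rewards of at most $K$ arms. It then
plays any one arm $a$ and earns $\phi_t(a)$.

Let $G_t$ be its expected reward in round $t$ given the past. Let
$G^\star(x)$ be the largest expected reward of a policy under context
$x$ when $\mu$ is known. The regret is
\[
R(T)\triangleq\sum_{t=1}^T\big(G^\star(x_t)-G_t\big).
\]
Each term lies in $[0,1]$. Our upper bounds are thus trivial for
$T\le2$, and we assume $L\triangleq\log T\ge1$.

\subsection{Offline Problem with Bernoulli Rewards}

Fix a context and drop it from the notation. For a set $S$ of $K+1$
arms, one can earn the largest reward in $S$: probe $K$ of them, and
play the remaining one if all probes fail. The expected reward is
$G(S)\triangleq1-\prod_{a\in S}(1-\mu(a))$. The next lemma bounds the
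cost of choosing $S$ from overestimates.

\begin{lemma}\label{lem:round}
Suppose that $\mu(a)\le u(a)\le1$ for all $a$, and that $S$ consists of
$K+1$ arms with the largest values of $u$. Then
\[
G^\star-G(S)\le\sum_{a\in S}q(a)\big(u(a)-\mu(a)\big),
\]
where $q(a)\triangleq\prod_{b\in S\setminus\{a\}}(1-\mu(b))\le H$.
\end{lemma}

\begin{IEEEproof}
A deterministic policy that sees only zeros probes or plays a fixed set
$S'$ of at most $K+1$ arms. So it earns nothing with probability at
least
\[
\prod_{a\in S'}(1-\mu(a))\ge\prod_{a\in S'}(1-u(a))
\ge\prod_{a\in S}(1-u(a)).
\]
By averaging, the last bound also holds for randomized policies. Hence
\[
G^\star-G(S)\le\prod_{a\in S}(1-\mu(a))-\prod_{a\in S}(1-u(a)).
\]
Take independent uniform variables $\xi_a\in[0,1]$. The right side is
the probability that $\xi_b>\mu(b)$ for all $b\in S$ while
$\xi_a\le u(a)$ for some $a\in S$. A union bound over $a$ finishes the
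proof.
\end{IEEEproof}

\section{The CBwP Algorithm}

In this section, we restate the algorithm of~\cite{xu} and bound its
regret.

\subsection{Algorithm Description}

Each arm $a$ has its own collection $\mathcal A_a$ of closed balls,
initially a single ball of radius $1$. A ball $B$ is specified by its
center $c(B)$ and radius $r(B)$. It stores the number $n(B)$ and the
average $v(B)$ of the rewards recorded in it, both initially zero. Put
\begin{align}
\conf(B)&\triangleq4\sqrt{L/(1+n(B))},\label{eq:conf}\\
I^{\rm pre}(B)&\triangleq v(B)+r(B)+\conf(B),\notag\\
f_a(y)&\triangleq\min_{B'\in\mathcal A_a}
 \big\{I^{\rm pre}(B')+\D(y,c(B'))\big\}.\notag
\end{align}
The index of $B\in\mathcal A_a$ is $r(B)+f_a(c(B))$. We call $B$
\emph{saturated} if $\conf(B)\le r(B)$; a saturated ball stays
saturated. Round $t$ follows three rules.

\begin{itemize}
\item \textbf{Selection.} Among its balls of smallest radius containing
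$x_t$, each arm $a$ selects one of largest index. Call this index
$I_t(a)$. The \emph{list} $S_t=(a_1,\dots,a_{K+1})$ consists of $K+1$
arms with the largest $I_t$, in non-increasing order. Ties are broken
arbitrarily.
\item \textbf{Probing and play.} Probe $a_1,\dots,a_K$ in order until
one has reward $1$, and play that arm. If none does, play $a_{K+1}$.
\item \textbf{Activation.} To \emph{update} an arm $a$, record
$\phi_t(a)$ in its selected ball $B$. If $B$ is then saturated, add to
$\mathcal A_a$ a ball with center $x_t$ and radius $r(B)/2$, whose
\emph{parent} is $B$.
\end{itemize}

Under \emph{full updates}, every listed arm is updated once. Under
\emph{early stopping}, every arm that was probed or played is updated
once. The latter is exactly Algorithm~1 of~\cite{xu}: indices are
positive, so after $K$ failed probes its playing rule picks $a_{K+1}$.
In both cases $G_t=G(S_t)$.

\subsection{Theoretical Analysis}

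Call a run \emph{clean} if, for every ball $B$ of every arm $a$ and at
all times, the errors $\phi_s(a)-\mu_s(a)$ of the $n=n(B)$ rewards
recorded in $B$ have a sum of absolute value at most
$2n\sqrt{L/(1+n)}$.

\begin{lemma}\label{lem:clean}
A run fails to be clean with probability at most $2(K+1)T^{-2}$.
\end{lemma}

\begin{IEEEproof}
We use the Azuma--Hoeffding inequality~\cite[Lemma~A.7]{cbl}: if each of
$n$ martingale differences lies in an interval of length $1$ determined
by the past, then their sum exceeds $z>0$ in absolute value with
probability at most $2e^{-2z^2/n}$.

Number the balls in the order of their first updates. Whether and where
a reward is recorded is decided before it is seen. So the successive
errors of the $k$-th ball, padded with zeros, are such martingale
differences. The bound for their first $n\ge1$ terms fails with
probability at most $2e^{-8Ln/(1+n)}\le2T^{-4}$. Sum over
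$k\le(K+1)T$ and $n\le T$.
\end{IEEEproof}

Let $B$ be the ball selected by arm $a$ in round $t$. Define the
\emph{scale} $\rho_t(a)$ to be $r(B)/2$ if $B$ is saturated at the start
of the round, and $r(B)$ otherwise. The next two lemmas show that the
scale controls both the error of the index and the number of updates.

\begin{lemma}\label{lem:index}
In a clean run,
\[
\mu_t(a)\le\mu(a|c(B))+r(B)\le I_t(a).
\]
If $\rho_t(a)<1$, then also $I_t(a)\le\mu_t(a)+13\rho_t(a)$.
\end{lemma}

\begin{IEEEproof}
The rewards recorded in a ball $P\in\mathcal A_a$ come from contexts in
$P$, so
\[
|v(P)-\mu(a|c(P))|\le r(P)+\tfrac12\conf(P).
\]
(If $n(P)=0$, the right side exceeds $1$.) Therefore the $2$-Lipschitz
function $g\triangleq f_a-\mu(a|\cdot)$ is nonnegative, and
$g(c(P))\le3.5\,r(P)$ for every saturated $P$.

Write $c=c(B)$ and $r=r(B)$. Then
\[
I_t(a)=\big[\mu(a|c)+r\big]+g(c),
\]
and the bracket lies in $[\mu_t(a),\mu_t(a)+2r]$ because $x_t\in B$.
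This proves the first claim. For the second, if $B$ is saturated, then
$2r+g(c)\le5.5r=11\rho_t(a)$. Otherwise $r=\rho_t(a)<1$, so $B$ has a
saturated parent of radius $2r$ centered within $2r$ of $c$. Then
$2r+g(c)\le2r+7r+4r=13r$.
\end{IEEEproof}

\begin{lemma}\label{lem:count}
In every run, each arm is updated at most $17LN_r/r^2$ times at
scale~$r$.
\end{lemma}

\begin{IEEEproof}
An arm adds a ball of radius $r$ at $x_t$ only if its smallest balls
containing $x_t$ have radius $2r$. So its balls of radius $r$ have
centers more than $r$ apart, and there are at most $N_r$ of them. An
update at scale $r$ either creates one of these balls, or is recorded in
one that is not yet saturated. By \eqref{eq:conf}, each ball accounts
for at most $1+16L/r^2\le17L/r^2$ such updates.
\end{IEEEproof}

The main result now follows by summation.

\begin{theorem}\label{thm}
Let $\kappa=H$ under full updates and $\kappa=1$ under early stopping.
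For every $r_0\in(0,1)$,
\[
\E R(T)\le(K+1)(13r_0HT+2)+221\kappa N\,W(r_0)\log T.
\]
\end{theorem}

\begin{IEEEproof}
In a clean run, Lemma~\ref{lem:index} shows that $u=\min(1,I_t)$
satisfies $\mu_t\le u\le\mu_t+13\rho_t$, the upper bound being trivial
at scale $1$. Let $q_t$ denote the weights in Lemma~\ref{lem:round} for
$S_t$ and $x_t$. That lemma gives, in every run,
\[
R(T)\le T\,\mathbf 1\{\text{not clean}\}
 +13\sum_{t=1}^T\sum_{a\in S_t}q_t(a)\rho_t(a).
\]
The first term has mean at most $2(K+1)$ by Lemma~\ref{lem:clean}. Since
$q_t\le H$, the scales below $r_0$ contribute at most $13(K+1)r_0HT$.

For the other scales, let $p_t(a)$ be the probability that $a$ is
updated in round $t$, given everything up to and including that round's
selection. We have
\begin{equation}
q_t(a)\le\kappa\,p_t(a)\qquad(a\in S_t).\label{eq:kappa}
\end{equation}
Indeed, $p_t(a_i)=1$ under full updates, while
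$p_t(a_i)=\prod_{j<i}(1-\mu_t(a_j))\ge q_t(a_i)$ under early stopping.
The list and the scales are fixed by the selection, so for each arm $a$
and scale $r$,
\begin{align*}
\E\!\!\sum_{t:\,a\in S_t,\ \rho_t(a)=r}\!\!\!q_t(a)
&\le\kappa\,\E\,\#\{\text{updates of $a$ at scale $r$}\}\\
&\le17\kappa LN_r/r^2
\end{align*}
by Lemma~\ref{lem:count}. Multiply by $13r$ and sum over $a\in A$ and
$r=2^{-j}\in[r_0,1]$.
\end{IEEEproof}

The proof also shows how to keep the factor $H$ without any extra
observation.

\begin{corollary}\label{cor}
Replace the constant $4$ in \eqref{eq:conf} by $2\sqrt2$. In each round,
hold out a uniformly random listed arm, and probe and update all the
other $K$. Play a successful probe if there is one, and the held-out arm
otherwise. This algorithm satisfies \eqref{eq:source}.
\end{corollary}

\begin{IEEEproof}
We still have $G_t=G(S_t)$, and Lemma~\ref{lem:clean} is unchanged. In
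Lemma~\ref{lem:index}, the term $\frac12\conf(P)$ becomes
$\conf(P)/\sqrt2$. So we may replace $3.5$ by $3.75$ and $13$ by $13.5$.
In Lemma~\ref{lem:count}, a ball accounts for at most
$\mathbf 1\{r\le\frac12\}+8L/r^2\le8.25L/r^2$ updates. Finally,
$p_t(a)=K/(K+1)\ge\frac12$, so \eqref{eq:kappa} holds with $\kappa=2H$.
The proof of Theorem~\ref{thm} now gives \eqref{eq:source}, since
$13.5<14$ and $13.5\cdot8.25\cdot2<224$.
\end{IEEEproof}

\section{Evaluation of Early Stopping}\label{sec:eval}

In this section, we show that \eqref{eq:source} fails under early
stopping. Nothing here is needed for Theorem~\ref{thm}. The idea is that
an excellent first arm hides the second arm of the list in most rounds,
so the choice of that arm is learned slowly.

\subsection{Setting}

Take $K=1$, $N=3$ and a single context. Fix $\varepsilon\in(0,1/4)$, and
let $T$ be so large that
$\delta\triangleq200\sqrt{L/(\varepsilon T)}\le\varepsilon$. The means
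are
\[
\mu(1)=1-\varepsilon,\quad \mu(2)=1-2\varepsilon+\delta/2,\quad
\mu(3)=1-2\varepsilon.
\]
Here $H=2\varepsilon$, $N_r=1$ and $W(r_0)\le2/r_0$. With
$r_0=\sqrt{L/T}$, the bound \eqref{eq:source} would give
\begin{equation}
\E R(T)\le2744\,\varepsilon\sqrt{TL}+4.\label{eq:claimed}
\end{equation}

\subsection{Results}

\begin{proposition}\label{prop}
Under early stopping, $\E R(T)\ge\sqrt{\varepsilon TL}/400$ for all
sufficiently large $T$.
\end{proposition}

\begin{IEEEproof}
With one context, a ball is replaced by its child as soon as it is
saturated. So the scale equals the selected radius, and an arm leaves
scale $r$ after exactly $\lceil16L/r^2\rceil-1$ updates at that scale.
This has two consequences in a clean run.
\begin{enumerate}
\item[(i)] For $0<\gamma\le1$, an arm $a$ is updated at most
$3718L/\gamma^2$ times while $I_t(a)\ge\mu(a)+\gamma$. Indeed,
Lemma~\ref{lem:index} then forces $\rho_t(a)\ge\gamma/13$, and the sum
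of $16L/r^2$ over these scales is at most $22L(13/\gamma)^2$.
\item[(ii)] An arm $a$ with fewer than $3L/\delta^2$ updates has
$I_t(a)\ge\mu(a)+\delta$. Indeed, it has not passed the scale in
$[\delta,2\delta)$, which takes at least $4L/\delta^2-1\ge3L/\delta^2$
updates. So its radius is at least $\delta$, and Lemma~\ref{lem:index}
applies.
\end{enumerate}

Consider the event that the run is clean and $\phi_t(1)=0$ in at least
$\varepsilon T/2$ rounds. Its probability tends to $1$ by
Lemma~\ref{lem:clean} and the law of large numbers. In each round with
$\phi_t(1)=0$, arm $2$ or arm $3$ is updated.

On this event, arm $3$ is updated at least $3L/\delta^2$ times. Suppose
not. By (ii) and Lemma~\ref{lem:index}, both $I_t(3)$ and $I_t(1)$ are
then always at least $\mu(2)+\delta/2$. So is $I_t(2)$ whenever arm $2$
is listed. By (i), arms $2$ and $3$ together receive at most
$(4\cdot3718+3)L/\delta^2<\varepsilon T/2$ updates, a contradiction.

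Let $M$ count the updates of arm $3$ in rounds with list $(1,3)$. Any
other list containing arm $3$ requires
$I_t(3)\ge I_t(1)\ge\mu(3)+\varepsilon$. By (i), on our event,
\[
M\ge3L/\delta^2-3718L/\varepsilon^2\ge2L/\delta^2
\]
for large $T$. Hence $\E M\ge L/\delta^2$ for large $T$.

A round with list $(1,3)$ has regret $\varepsilon\delta/2$ and updates
arm $3$ with probability $\varepsilon$. All other rounds have
nonnegative regret. Therefore
$\E R(T)\ge(\delta/2)\E M\ge L/(2\delta)=\sqrt{\varepsilon TL}/400$.
\end{IEEEproof}

For $\varepsilon=10^{-14}$ and large $T$, Proposition~\ref{prop}
contradicts \eqref{eq:claimed}. Since $\sqrt\varepsilon/\varepsilon$ is
unbounded as $\varepsilon\to0$, no choice of absolute constants repairs
\eqref{eq:source} for early stopping. Theorem~\ref{thm} with
$r_0=\delta$ gives $\E R(T)=O(\sqrt{\varepsilon TL})$, so on these
instances it is tight up to an absolute constant.

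\section{Conclusion}

We derived the CBwP regret bound from concentration, a union bound, one
Lipschitz function and a count of updates. Apart from concentration, the
update rule enters only through \eqref{eq:kappa}. The bound stated
in~\cite{xu} holds under full updates and for a randomized variant that
respects the probing budget. Under early stopping, it holds once $H$ is
removed from its last term, and it can fail otherwise.

\end{document}
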